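\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Ps}{\mathbf{\Psi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Exponential Spatiotemporal GARCH Models on Arbitrary Networks:\\ Sharp Conditions for Stationarity and Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines when the spatiotemporal E-GARCH model of Meli Chrisko, Otto and Schmid is stationary. Their theorem gives sufficient conditions on a finite network and obtains moments for normal errors. We give necessary and sufficient conditions for strict and weak stationarity, for general error distributions and on finite or infinite networks. The central result compares the variance of the log-volatility with the discounted time that two independent random walks on the network spend together. Its constants do not depend on the network, and it requires neither symmetric weights nor bounded degrees. It shows that, on infinite networks, the model can be stationary with all moments finite at and beyond the unit root. For normal errors, we also obtain all mixed moments and the exact asymptotics of the tail of the returns.

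\medskip\noindent
Keywords: E-GARCH models, spatiotemporal models, stationarity, unit root, random walks.
\end{abstract}

\section{Introduction}

Financial volatility is persistent, reacts asymmetrically to news, and spreads between related assets. Meli Chrisko, Otto and Schmid (2025), henceforth MOS, capture these features by adding instantaneous network interactions to the E-GARCH model of Nelson (1991); see Meli Chrisko et al.\ (2026) for an empirical comparison with other models. Their main result, Theorem 2.1, shows that two spectral radius conditions guarantee a unique strictly stationary solution on a finite network. For normal errors, they prove weak stationarity and express the first two moments as products of expectations, which they evaluate when the size effect of the shocks is absent. Other error distributions are left open.

Two practical considerations call for a sharper theory. First, standardised returns are seldom normal. Second, the model is intended for large networks, and its fitted persistence is high: the sum of the two GARCH coefficients ranges from 0.83 to 0.96 in the nine fits of MOS. For positive coefficients and row-standardised weights, the spectral conditions say that this sum is below one, whatever the network. They do not show which networks can absorb a persistence close to one.

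Several lines of research bear on these questions. For a single series, moments were studied by Nelson (1991) and He et al.\ (2002). Brockwell et al.\ (2012) characterise strictly stationary solutions of finite-dimensional ARMA equations, and Spangenberg (2013) treats Banach spaces when the spectrum avoids the unit circle. Models for large networks are usually analysed under contraction conditions (Zhu et al., 2017; Pan and Pan, 2024). The closest results at the unit root concern noisy averaging. The harness process of Hammersley (1967) on $\mathbb Z^d$ has a stationary version for $d\ge3$, and its variance can be written in terms of two random walks (Ferrari and Niederhauser, 2006; Sepp\"al\"ainen and Zhai, 2017). We borrow this point of view. Jadbabaie and Olshevsky (2019) obtain variance formulae for finite reversible networks, and Astoquillca (2026) compares collisions of random walks in discrete and continuous time on graphs of bounded degree. Financial networks, however, are irregular and often directed.

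We strengthen the theorem of MOS in four respects. Theorem~\ref{th:exist} replaces the spectral conditions by necessary and sufficient ones, on any countable network. Theorem~\ref{th:walk}, our main result, turns these into a geometric criterion for all networks with non-negative weights and spillovers. It also gives variance bounds for finite networks that are uniform in their size. Theorem~\ref{th:mom} characterises the existence of moments for arbitrary errors and evaluates the normal moments in the presence of the size effect. Theorem~\ref{th:tail} passes from the moments to the exact tail probabilities.

Section~\ref{sec:model} sets out the model and states these results. Section~\ref{sec:networks} applies them to specific networks, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Model Specification}\label{sec:model}

Let $s_1,s_2,\ldots$ be finitely or countably many nodes. For $t\in\mathbb Z$, the vectors of returns $Y_t$, volatilities $h_t$ and errors $\eps_t$ satisfy
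\begin{align}
Y_t(s_i)&=h_t(s_i)^{1/2}\,\eps_t(s_i),\label{eq:Y}\\
\ln h_t&=\alpha_1+\rho_0\W_1g_t+\rho_1g_{t-1}+\lambda_0\W_2\ln h_t+\lambda_1\ln h_{t-1},\label{eq:h}
\end{align}
where $g_t=g(\eps_t)=\Theta\eps_t+\xi(|\eps_t|-E|\eps_t|)$ and functions act element-wise. We write $\|\cdot\|_\infty$ for the supremum of the absolute row sums of a matrix and $e_i$ for the $i$th unit vector. A matrix is \emph{row-standardised} if its entries are non-negative and its rows sum to one.

Throughout, $\alpha_1$ is bounded, and $\W_1$, $\W_2$ and $\Sm=(\I-\lambda_0\W_2)^{-1}$ are matrices of finite norm $\|\cdot\|_\infty$. On a finite network, this only means that $\I-\lambda_0\W_2$ is non-singular. The vectors $\eps_t$ are independent and identically distributed (i.i.d.), and their components have mean zero and variance one. On finite networks, the components may be dependent in any way. On infinite networks, we always assume
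\begin{itemize}
\item[(I)] the $\eps_t(s_i)$ are i.i.d.\ copies of a variable $\eps$, and $\gamma=Var(g(\eps))>0$.
\end{itemize}
Let $\Sigma=Cov(g_t)$, so that $\Sigma=\gamma\I$ under (I). For summable row vectors, put $\langle x,y\rangle_\Sigma=x\Sigma y'$ and $\|x\|_\Sigma^2=\langle x,x\rangle_\Sigma$.

A \emph{stationary solution} is a strictly stationary process $\{(h_t,\eps_t)\}$ that satisfies \eqref{eq:h} and is non-anticipative, that is, $(\eps_u)_{u>t}$ is independent of $(h_u,\eps_u)_{u\le t}$. On infinite networks, we also require $\sup_iE|\ln h_t(s_i)|<\infty$, which makes the sums in \eqref{eq:h} absolutely convergent. No moment of the solution is assumed on finite networks.

\subsection{Properties of the model}

Define $\A=\lambda_1\Sm$, $\Lm=(1-\lambda_1)\I-\lambda_0\W_2$, the impulse responses
\[
\Ps_0=\rho_0\Sm\W_1,\qquad \Ps_v=\A^{v-1}(\A\Ps_0+\rho_1\Sm),\quad v\ge1,
\]
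and $V_i=\sum_{v\ge0}\|e_i'\Ps_v\|_\Sigma^2\in[0,\infty]$.

\begin{thm}\label{th:exist}
A stationary solution exists if and only if
\begin{equation}\label{eq:cond}
\sup_iV_i<\infty\qquad\text{and}\qquad \Lm\mu=\alpha_1\ \text{ for some bounded vector }\mu .
\end{equation}
In this case,
\begin{equation}\label{eq:sol}
\ln h_t=\mu+\sum_{v=0}^\infty\Ps_vg_{t-v}
\end{equation}
is an ergodic stationary solution, and $Var(\ln h_t(s_i))=V_i$. Moreover:
\begin{itemize}
\item[a)] If $\|\A^v\|_\infty\to0$, then \eqref{eq:cond} holds and the solution is unique.
\item[b)] If \eqref{eq:cond} holds, $\W_2$ is row-standardised, $\lambda_0,\lambda_1>0$ and $\lambda_0+\lambda_1=1$, then the log-volatility of any stationary solution differs from \eqref{eq:sol} by a random vector $D$ that is constant in time and satisfies $\W_2D=D$.
\end{itemize}
\end{thm}

MOS assume that $\A$ and $\lambda_0\W_2$ both have spectral radius below one. By part a), their second condition is superfluous. The first is not necessary either, even on finite networks, as Section~\ref{sec:networks} shows. For finite networks, the existence criterion is a non-anticipative counterpart of the results of Brockwell et al.\ (2012), and we claim little novelty for that case.

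The quantity $V_i$ mixes the network with the temporal dynamics through the powers of an inverse matrix. The next theorem separates the two. Its sign restrictions on $\rho_0,\rho_1,\lambda_0,\lambda_1$ are met by all estimates reported by MOS.

\begin{thm}\label{th:walk}
Suppose that $\W_1$, $\W_2$ and $\Sigma$ have non-negative entries, that $\rho_0,\rho_1,\lambda_0\ge0$, $\lambda_0\|\W_2\|_\infty<1$ and $0<\lambda_1<1$. Let
\[
T_i=\int_0^\infty\big\|e_i'\,e^{-u\Lm}(\rho_0\W_1+\rho_1\I)\big\|_\Sigma^2\,du\in[0,\infty].
\]
Then, for every network and every node,
\begin{equation}\label{eq:sand}
T_i\le V_i\le\frac{2}{\lambda_1}\,T_i .
\end{equation}
If $\rho_0\rho_1=0$, then
\begin{equation}\label{eq:sharp}
\frac{2}{1+\lambda_1}\,T_i\le V_i\le\frac{1}{\lambda_1}\,T_i ,
\end{equation}
and both constants in \eqref{eq:sharp} are best possible for every $\lambda_1$.
\end{thm}

Since $\Lm=(1-\lambda_1)(\I-\beta\W_2)$ with
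\[
\beta=\frac{\lambda_0}{1-\lambda_1},
\]
the first condition in \eqref{eq:cond} depends on the two GARCH coefficients only through $\beta$. This includes the boundary of the stationarity region, where spectral radii do not decide the question.

For row-standardised $\W_2$, let $X_u$ and $X_u^*$ be independent random walks that start at $s_i$ and jump at rate $\beta$ according to $\W_2$. Put
\begin{equation}\label{eq:C}
C_i(\beta)=\int_0^\infty\big\|e_i'\,e^{-u(\I-\beta\W_2)}\big\|_2^2\,du=\int_0^\infty e^{-2(1-\beta)u}P(X_u=X_u^*)\,du .
\end{equation}
At the unit root $\lambda_0+\lambda_1=1$, we have $\beta=1$, and $C_i(1)$ is the expected total time that the walks spend together.

\begin{cor}\label{cor}
Assume (I). Let $\W_2$ be row-standardised, $0<\lambda_0,\lambda_1<1$, $\rho_0\ge0$, $\rho_1>0$, and $\alpha_1=(1-\lambda_0-\lambda_1)m\mathbf 1$ for some $m\in\mathbb R$. Let $\W_1$ either equal $\W_2$ or be non-negative with bounded column sums. Then a stationary solution exists if and only if $\sup_iC_i(\beta)<\infty$. Furthermore,
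\[
\frac{\gamma\rho_1^2}{1-\lambda_1}\,C_i(\beta)\le V_i\le\frac{2\gamma(\omega\rho_0^2+\rho_1^2)}{\lambda_1(1-\lambda_1)}\,C_i(\beta),
\]
where $\omega=\lambda_0^{-2}$ in the first case and $\omega=\|\W_1\|_\infty\|\W_1'\|_\infty$ in the second.
\end{cor}

\subsection{Moments and tail behaviour}

In this subsection, \eqref{eq:cond} holds and $Y_t$ is given by \eqref{eq:Y} and \eqref{eq:sol}. Being strictly stationary, it is weakly stationary exactly when its second moments are finite. Let $b_i=(\Ps_0)_{ii}$ be the instantaneous response of a node to its own shock. Let $a_i^+$ and $a_i^-$ be the supremum and the infimum of the set consisting of zero and all $(\Ps_v)_{ij}$ with $(v,j)\ne(0,i)$.

\begin{thm}\label{th:mom}
For every $p>0$, it holds in $(0,\infty]$ that
\begin{equation}\label{eq:prod}
E|Y_t(s_i)|^p=e^{p\mu_i/2}\,E\Big(|\eps_0(s_i)|^pe^{\frac p2e_i'\Ps_0g_0}\Big)\prod_{v=1}^\infty E\Big(e^{\frac p2e_i'\Ps_vg_0}\Big).
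\end{equation}
\begin{itemize}
\item[a)] Under (I), $E|Y_t(s_i)|^p<\infty$ if and only if
\[
E\big(|\eps|^pe^{pb_ig(\eps)/2}\big)+E\big(e^{pa_i^+g(\eps)/2}\big)+E\big(e^{pa_i^-g(\eps)/2}\big)<\infty .
\]
\item[b)] Let the network be finite, with arbitrary dependence between the components of $\eps_t$. Suppose that $\W_2$ is non-negative, $\lambda_0,\lambda_1\ge0$ and $\lambda_1+\lambda_0\|\W_2\|_\infty<1$. Then $E|Y_t(s_i)|^p<\infty$ for all $i$ if and only if
\[
E\Big(|\eps_0(s_i)|^pe^{\frac p2e_i'\Ps_0g_0}\Big)+E\Big(e^{\frac p2e_i'\Ps_1g_0}\Big)<\infty\quad\text{for all }i.
\]
\item[c)] Under (I), let $H_m(c)=E(\eps^me^{cg(\eps)})$. Whenever the product on the left is integrable,
\[
E\Big(\prod_{r=1}^kY_{t_r}(s_{i_r})\Big)=\exp\Big(\frac12\sum_{r=1}^k\mu_{i_r}\Big)\prod_{u\in\mathbb Z}\prod_jH_{m(u,j)}\Big(\frac12\sum_{r=1}^k(\Ps_{t_r-u})_{i_rj}\Big),
\]
where $m(u,j)=\#\{r:(t_r,i_r)=(u,j)\}$ and $\Ps_v=\mathbf 0$ for $v<0$. For standard normal errors, all moments exist, and
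\[
H_m(c)=e^{-c\xi\sqrt{2/\pi}}\Big\{J^{(m)}\big(c(\xi+\Theta)\big)+(-1)^mJ^{(m)}\big(c(\xi-\Theta)\big)\Big\},
\]
where $J(x)=e^{x^2/2}\Phi(x)$ and $\Phi$ is the standard normal distribution function.
\end{itemize}
\end{thm}

With $p=2$, the theorem characterises weak stationarity for every error distribution. By b), it is decided on $n$ nodes by $2n$ integrals, for any $\W_1$ and any signs of $\rho_0$ and $\rho_1$. To illustrate a), let $|\Theta|<\xi$ and $\kappa=\xi+|\Theta|$. For Laplace errors, the $p$th moment is finite exactly when $p\kappa\max(a_i^+,b_i)<2\sqrt2$. For Student's $t$ errors, a single positive impulse response of the node rules out all its moments of positive order, as Nelson (1991) observed for one series.

The evaluation in c) follows Nelson's univariate calculation. Since $J'(x)=xJ(x)+(2\pi)^{-1/2}$ and $J''(x)=(1+x^2)J(x)+x(2\pi)^{-1/2}$, it gives the means and the covariances at all lags for every $\xi$. MOS evaluate these at lag zero for $\xi=0$. Our formula agrees with theirs, except that the factor $1/4$ inside the infinite product of their cross moment should read $1/8$.

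For normal errors, the moments also yield the tail: the optimised Markov inequality is exact up to an explicit factor.

\begin{thm}\label{th:tail}
Assume (I) with standard normal errors, $|\Theta|<\xi$ and $a_i^+>0$. Let $\kappa=\xi+|\Theta|$ and $\tau_i^2=\kappa^2\sum_{v,j}\max\{(\Ps_v)_{ij},0\}^2$. Then, as $x\to\infty$,
\begin{equation}\label{eq:tail}
P(|Y_t(s_i)|>x)\sim\frac{\tau_i}{2\sqrt{2\pi}\,\ln x}\ \inf_{p>0}\frac{E|Y_t(s_i)|^p}{x^p},
\end{equation}
and $\ln P(|Y_t(s_i)|>x)\sim-2(\ln x)^2/\tau_i^2$. If $\sum_{v,j}|(\Ps_v)_{ij}|<\infty$, which is always true on a finite network, then
\begin{equation}\label{eq:logtail}
\ln P(|Y_t(s_i)|>x)=-\frac{2\ln x}{\tau_i^2}\Big\{\ln x-(1+\sgn b_i)\ln\ln x\Big\}+O(\ln x).
\end{equation}
\end{thm}

Here $\sgn0=0$, which corresponds to the time-series model. Positive feedback through the network doubles the second-order term, and negative feedback removes it. The proof uses exponential tilting, as in Feigin and Yashchin (1983). The closest results concern Gaussian stochastic volatility (Breidt and Davis, 1998), E-GARCH processes of finite order (Lindner and Meyer, 2003), and moving averages with positive summable coefficients (Kl\"uppelberg and Lindner, 2005). Formula \eqref{eq:tail} allows coefficients of both signs that are only square-summable, as is needed at the unit root, and a volatility that depends on the current error.

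\section{Network volatility: finite graphs, lattices and trees}\label{sec:networks}

We now evaluate the criterion of Corollary~\ref{cor}.

\begin{prop}\label{prop}
Let $\W_2$ be row-standardised and $\beta>0$.
\begin{itemize}
\item[a)] On a finite network, $C_i(\beta)<\infty$ if and only if $\beta<1$.
\item[b)] Let the network be undirected, that is, $(\W_2)_{ij}=c_{ij}/d_i$ with $c_{ij}=c_{ji}\ge0$ and $d_i=\sum_jc_{ij}$. If $\Delta=\sup_id_i/\inf_id_i<\infty$, then
\[
\frac{G_i(\beta)}{2\Delta}\le C_i(\beta)\le\frac{\Delta\,G_i(\beta)}{2},\qquad G_i(\beta)=\sum_{m=0}^\infty\beta^m(\W_2^m)_{ii}.
\]
\item[c)] If each row of $\W_2$ has at most $k$ non-zero entries, then $C_i(\beta)\ge\frac12(1-\beta^2/k)^{-1/2}$ for $\beta^2<k$, and $C_i(\beta)=\infty$ otherwise. Equality holds on the directed tree in which each node gives weight $1/k$ to each of its $k$ children.
\end{itemize}
\end{prop}

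For the simple random walk on $\mathbb Z^d$, the series $G_i$ has radius of convergence one, and $G_i(1)<\infty$ exactly when $d\ge3$. On the regular tree of degree $k\ge3$, it is finite exactly when $\beta\le k/(2\sqrt{k-1})$. Both facts can be found in Woess (2000). In the setting of Corollary~\ref{cor}, we obtain the following regions.

\begin{center}
\begin{tabular}{ll}
\hline
Network & A stationary solution exists if and only if\\
\hline
any finite network & $\lambda_0+\lambda_1<1$\\
$\mathbb Z$ or $\mathbb Z^2$ & $\lambda_0+\lambda_1<1$\\
$\mathbb Z^d$, $d\ge3$ & $\lambda_0+\lambda_1\le1$\\
undirected tree of degree $k\ge3$ & $2\lambda_0\sqrt{k-1}/k+\lambda_1\le1$\\
directed tree with $k\ge1$ children & $\lambda_0/\sqrt k+\lambda_1<1$\\
\hline
\end{tabular}
\end{center}

The lattice threshold is the one known for the harness process. For the undirected networks in b), the unit-root model is stationary exactly when the walk is uniformly transient, that is, $\sup_iG_i(1)<\infty$. This description fails for directed networks: the directed line ($k=1$) is uniformly transient, yet its unit-root model has no stationary solution. By c), the directed tree has the largest stationarity region among all networks with $k$ neighbours per node. For $k=5$, it contains $\lambda_0=\lambda_1=0.6$, and with normal errors all moments are then finite. Beyond the unit root, the solution is not stable under a common shift of all initial log-volatilities, because $\A\mathbf 1=\lambda_1(1-\lambda_0)^{-1}\mathbf 1$.

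The bounds also describe large finite networks. Consider a connected network as in b) with $n$ nodes, and suppose that all eigenvalues of $\W_2$ except the largest are at most $1-\eta$, where $0<\eta\le1$. For $\beta<1$, the spectral decomposition of $\W_2$ gives
\[
0\le G_i(\beta)-\frac{d_i}{(1-\beta)\sum_jd_j}\le\frac1\eta .
\]
Take $\W_1=\W_2$, keep $\eta$, $\Delta$, $\rho_0$, $\rho_1$ and $\lambda_1$ fixed, and let $n\to\infty$ and $\lambda_0\uparrow1-\lambda_1$. Then the variance of the log-volatility has the exact order
\[
1+\frac{1}{n(1-\lambda_0-\lambda_1)} .
\]
A well-connected network can therefore sustain a persistence within order $1/n$ of one, and no closer, with bounded variance.

Finally, opposite signs can cancel the unit root on a finite network. Let $\W_1=\W_2$ be row-standardised, $\lambda_0,\lambda_1>0$, $\lambda_0+\lambda_1=1$, $\rho_1=-\rho_0$ and $\alpha_1=0$. Then $\Ps_{v+1}=\rho_0\Sm^2\A^v(\W_2-\I)$. This tends to zero by \eqref{eq:zero} below, and hence does so geometrically (see the end of the proof of Theorem~\ref{th:tail}). Thus \eqref{eq:cond} holds although $\A$ has spectral radius one.

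\section{Conclusion and directions for future research}\label{sec:concl}

We have characterised strict stationarity and the existence of moments for the spatiotemporal E-GARCH model, and derived its exact tail for normal errors. With non-negative spillovers, the relevant feature of the network is how long two independent random walks stay together.

Some questions remain open. On infinite networks, we assumed errors that are independent across nodes, and we did not classify all stationary solutions beyond the unit root. The geometric criterion relies on non-negative coefficients. The invertibility of the model and the behaviour of its likelihood estimator near the unit root are not addressed here.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Astoquillca, J. (2026). Collision properties in discrete and continuous time on bounded-degree graphs. arXiv:2608.23989.

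Breidt, F. J. and Davis, R. A. (1998). Extremes of stochastic volatility models. \emph{Ann. Appl. Probab.} 8, 664--675.

Brockwell, P. J., Lindner, A. and Vollenbr\"oker, B. (2012). Strictly stationary solutions of multivariate ARMA equations with i.i.d.\ noise. \emph{Ann. Inst. Statist. Math.} 64, 1089--1119.

Feigin, P. D. and Yashchin, E. (1983). On a strong Tauberian result. \emph{Z. Wahrsch. Verw. Gebiete} 65, 35--48.

Ferrari, P. A. and Niederhauser, B. M. (2006). Harness processes and harmonic crystals. \emph{Stochastic Process. Appl.} 116, 939--956.

Hammersley, J. M. (1967). Harnesses. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} III, 89--117.

He, C., Ter\"asvirta, T. and Malmsten, H. (2002). Moment structure of a family of first-order exponential GARCH models. \emph{Econometric Theory} 18, 868--885.

Jadbabaie, A. and Olshevsky, A. (2019). Scaling laws for consensus protocols subject to noise. \emph{IEEE Trans. Automat. Control} 64, 1389--1402.

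Kl\"uppelberg, C. and Lindner, A. (2005). Extreme value theory for moving average processes with light-tailed innovations. \emph{Bernoulli} 11, 381--410.

Lindner, A. and Meyer, K. M. M. (2003). Extremal behavior of finite EGARCH processes. Discussion paper, Sonderforschungsbereich 386, Munich.

Meli Chrisko, A. N., Li, J., Otto, P. and Schmid, W. (2026). Comparative analysis of spatiotemporal volatility models: an empirical study on financial network series. arXiv:2603.02195.

Meli Chrisko, A. N., Otto, P. and Schmid, W. (2025). Exponential spatiotemporal GARCH model with asymmetric volatility spillovers. arXiv:2511.05126.

Nelson, D. B. (1991). Conditional heteroskedasticity in asset returns: a new approach. \emph{Econometrica} 59, 347--370.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Ornstein, D. and Sucheston, L. (1970). An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. \emph{Ann. Math. Statist.} 41, 1631--1639.

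Pan, Y. and Pan, J. (2024). Threshold network GARCH model. \emph{J. Time Series Anal.}, doi:10.1111/jtsa.12743.

Sepp\"al\"ainen, T. and Zhai, Y. (2017). Hammersley's harness process: invariant distributions and height fluctuations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 53, 287--321.

Spangenberg, F. (2013). Strictly stationary solutions of ARMA equations in Banach spaces. \emph{J. Multivariate Anal.} 121, 127--138.

Woess, W. (2000). \emph{Random Walks on Infinite Graphs and Groups}. Cambridge University Press.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. \emph{Ann. Statist.} 45, 1096--1123.

\endgroup

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Write $F_t=\ln h_t$. Multiplication by $\Sm$, justified on infinite networks by Fubini's theorem, shows that \eqref{eq:h} is equivalent to
\begin{equation}\label{eq:var}
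F_t=\A F_{t-1}+\Sm\alpha_1+\Ps_0g_t+\rho_1\Sm g_{t-1}.
\end{equation}
Similarly, $\Lm\mu=\alpha_1$ is equivalent to $(\I-\A)\mu=\Sm\alpha_1$. Put $Z_t^{(m)}=\sum_{v<m}\Ps_vg_{t-v}$.

\emph{Sufficiency.} Each component of $Z_t^{(m)}$ is a sum of independent centred terms with total variance at most $\sup_iV_i$. It therefore converges almost surely and in mean square, and we call the limit vector $Z_t$. For $m\ge2$,
\[
Z_t^{(m)}=\A Z_{t-1}^{(m-1)}+\Ps_0g_t+\rho_1\Sm g_{t-1}.
\]
The rows of $\A$ are summable and the variances are uniformly bounded, so dominated convergence allows us to let $m\to\infty$. Hence $\mu+Z_t$ solves \eqref{eq:var}. It is a fixed measurable function of $(\eps_t,\eps_{t-1},\ldots)$ and is therefore stationary, ergodic and non-anticipative.

\emph{Necessity.} Iterating \eqref{eq:var} gives
\begin{equation}\label{eq:iter}
F_0=Z_0^{(m)}+R_m,\qquad R_m=\A^mF_{-m}+\rho_1\A^{m-1}\Sm g_{-m}+\sum_{v<m}\A^v\Sm\alpha_1,
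\end{equation}
where $R_m$ is independent of $Z_0^{(m)}$.

First, let the network be infinite. Then $\mu=EF_0$ is bounded and solves $\Lm\mu=\alpha_1$. Since $R_m-\mu$ is centred, Jensen's inequality gives $E|Z_0^{(m)}(s_i)|\le E|F_0(s_i)-\mu_i|$. Write $Z_0^{(m)}(s_i)=\sum_ka_k\zeta_k$ with summable $a_k$ and i.i.d.\ copies $\zeta_k$ of $g(\eps)$. Let $\zeta_k^*$ be further independent copies, and let $\sigma_k$ be independent random signs. Symmetrisation, Jensen's inequality and Khintchine's inequality yield
\[
2E\Big|\sum_ka_k\zeta_k\Big|\ge E\Big|\sum_ka_k\sigma_k|\zeta_k-\zeta_k^*|\Big|\ge E|\zeta_1-\zeta_1^*|\;E\Big|\sum_ka_k\sigma_k\Big|\ge\frac{E|\zeta_1-\zeta_1^*|}{\sqrt3}\Big(\sum_ka_k^2\Big)^{1/2}.
\]
As $\gamma>0$, the sum $\sum_ka_k^2$ is bounded uniformly in $m$ and $i$. Thus $\sup_iV_i<\infty$.

Now let the network have $n<\infty$ nodes. Fix $i$, put $\psi_v=e_i'\Ps_v$, and let $\tilde g$ be the difference of two independent copies of $g_0$. Choose $\delta>0$ such that the characteristic function of $F_0(s_i)$ has modulus at least $1/2$ on $[0,\delta]$. The squared modulus of the characteristic function of $\psi_vg_0$ is $E\cos(u\psi_v\tilde g)$. By \eqref{eq:iter}, $\prod_vE\cos(u\psi_v\tilde g)\ge1/4$, and so
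\[
\sum_vE\{1-\cos(u\psi_v\tilde g)\}\le\ln4,\qquad 0\le u\le\delta .
\]
Since $\int_0^\delta(1-\cos uy)\,du\ge c\min(1,y^2)$ for some $c>0$, we get $\sum_vE\min\{1,(\psi_v\tilde g)^2\}<\infty$. The function $x\mapsto E\min\{1,(x\tilde g)^2\}$ is continuous and positive on the unit sphere of $\|\cdot\|_\Sigma$ in $\mathbb R^n/\ker\Sigma$, which is compact. Together with $\min(1,r^2y^2)\ge\min(1,r^2)\min(1,y^2)$, this gives
\[
E\min\{1,(x\tilde g)^2\}\ge c'\min(1,\|x\|_\Sigma^2)\quad\text{for all }x
\]
and some $c'>0$. Hence $V_i<\infty$. Consequently, $Z_t$ exists, and $D_t=F_t-Z_t$ is bounded in probability and satisfies $D_t=\A D_{t-1}+\Sm\alpha_1$. If a row vector $x$ satisfies $x\A=x$, then $xD_t=xD_0+t\,x\Sm\alpha_1$, which forces $x\Sm\alpha_1=0$. Thus $\Sm\alpha_1$ lies in the range of $\I-\A$.

\emph{Part a).} By submultiplicativity, $\|\A^v\|_\infty$ decays geometrically, which gives \eqref{eq:cond}. The difference of two solutions satisfies $D_t=\A^vD_{t-v}$, and each component of the right-hand side tends to zero in probability.

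\emph{Part b).} We use a special case of the zero--two law of Ornstein and Sucheston (1970), which can be checked directly. We have $\A^v=\sum_kp_v(k)\W_2^k$, where $p_v$ is the $v$-fold convolution of the geometric distribution $(\lambda_1\lambda_0^k)_{k\ge0}$. This negative binomial distribution is unimodal, and its largest atom tends to zero by the central limit theorem. Therefore
\begin{equation}\label{eq:zero}
\|\A^v(\W_2-\I)\|_\infty\le\sum_{k\ge0}|p_v(k)-p_v(k-1)|=2\max_kp_v(k)\to0 .
\end{equation}
For the difference of two solutions, $(\W_2-\I)D_t=\A^v(\W_2-\I)D_{t-v}$ for all $v$, so $\W_2D_t=D_t$ for all $t$. It follows that $D_t=\A D_{t-1}=D_{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:walk}]
Fix $i$, and write $\lambda=\lambda_1$ and $q=1-\lambda$, so that $\lambda_0=q\beta$. For a non-negative matrix $\B$ of finite norm, define
\[
Q(\B)=\sum_{v\ge0}\|e_i'\A^v\Sm\B\|_\Sigma^2,\qquad T(\B)=\int_0^\infty\|e_i'e^{-u\Lm}\B\|_\Sigma^2\,du .
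\]
We first prove
\begin{equation}\label{eq:QT}
\frac{2}{1+\lambda}\,T(\B)\le Q(\B)\le\frac1\lambda\,T(\B).
\end{equation}
We use the expansions
\begin{equation}\label{eq:exp}
\A^v\Sm=\lambda^v\sum_{k\ge0}\binom{v+k}{k}q^k(\beta\W_2)^k,\qquad e^{-u\Lm}=e^{-qu}\sum_{k\ge0}\frac{(qu)^k}{k!}(\beta\W_2)^k .
\end{equation}
All terms are non-negative, so sums and integrals may be interchanged freely.

\emph{Step 1: the upper bound in \eqref{eq:QT}.} The gamma densities $f_v(u)=\lambda^{v+1}u^ve^{-\lambda u}/v!$ satisfy $\sum_{v\ge0}f_v(u)=\lambda$. Termwise integration in \eqref{eq:exp} gives $\lambda\A^v\Sm=\int_0^\infty f_v(u)e^{-u\Lm}du$. By Jensen's inequality,
\[
\lambda^2Q(\B)\le\sum_v\int_0^\infty f_v(u)\|e_i'e^{-u\Lm}\B\|_\Sigma^2\,du=\lambda T(\B).
\]

\emph{Step 2: the lower bound in \eqref{eq:QT}.} Put $x_k=e_i'(\beta\W_2)^k\B$, and note that $\langle x_k,x_l\rangle_\Sigma\ge0$. From \eqref{eq:exp},
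\begin{equation}\label{eq:T}
T(\B)=\frac1{2q}\sum_{k,l\ge0}\binom{k+l}{k}2^{-k-l}\langle x_k,x_l\rangle_\Sigma .
\end{equation}
Euler's transformation ${}_2F_1(k+1,l+1;1;z)=(1-z)^{-k-l-1}{}_2F_1(-k,-l;1;z)$ states that
\[
\sum_{v\ge0}\binom{v+k}{k}\binom{v+l}{l}z^v=(1-z)^{-k-l-1}\sum_{j\ge0}\binom kj\binom lj z^j,\qquad|z|<1 .
\]
Taking $z=\lambda^2$, we obtain
\begin{equation}\label{eq:Q}
Q(\B)=\frac1{q(1+\lambda)}\sum_{k,l\ge0}P_{kl}\langle x_k,x_l\rangle_\Sigma,\qquad P_{kl}=\sum_{j\ge0}\binom kj\binom lj\frac{\lambda^{2j}}{(1+\lambda)^{k+l}} .
\end{equation}
It remains to show that $P_{kl}\ge\binom{k+l}{k}2^{-k-l}$.

Take a string of $k$ ones and $l$ zeros, and flip each digit independently with probability $\lambda/(1+\lambda)$. The number of ones is preserved exactly when equally many ones and zeros are flipped, and this has probability $P_{kl}$. The transition matrix $\mathbf N$ of this operation on $\{0,1\}^{k+l}$ is the noise operator of Boolean analysis (O'Donnell, 2014). It is a Kronecker power of a symmetric $2\times2$ matrix with eigenvalues $1$ and $(1-\lambda)/(1+\lambda)$. Hence it is positive semidefinite, and $\mathbf N\mathbf 1=\mathbf 1$. Let $f$ be the indicator vector of the strings with $k$ ones. Keeping only the component of $f$ along $\mathbf 1$ gives
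\[
\binom{k+l}{k}P_{kl}=f'\mathbf Nf\ge\frac{(f'\mathbf 1)^2}{2^{k+l}}=\binom{k+l}{k}^22^{-k-l}.
\]
Comparing \eqref{eq:T} and \eqref{eq:Q} term by term completes the proof of \eqref{eq:QT}.

\emph{Step 3: combining the two lags.} Let $\B=\rho_0\W_1+\rho_1\I$, so that $T(\B)=T_i$. Put $y_v=\rho_0e_i'\A^v\Sm\W_1$ and $z_v=\rho_1e_i'\A^v\Sm$ for $v\ge0$, and $z_{-1}=0$. Then $e_i'\Ps_v=y_v+z_{v-1}$. If $\rho_0\rho_1=0$, then $V_i=Q(\B)$, and \eqref{eq:sharp} follows. In general, let
\[
R=\sum_v(\|y_v\|_\Sigma^2+\|z_v\|_\Sigma^2),\qquad R^*=2\sum_v\langle y_v,z_v\rangle_\Sigma\in[0,R].
\]
Then $Q(\B)=R+R^*$ and $V_i\le2R\le2Q(\B)$. Since $\Sm\ge\I$ entry-wise, we have $y_{v+1}\ge\lambda y_v$. Therefore
\[
V_i=R+2\sum_v\langle y_{v+1},z_v\rangle_\Sigma\ge R+\lambda R^*\ge\frac{1+\lambda}{2}(R+R^*)=\frac{1+\lambda}2\,Q(\B).
\]
Together with \eqref{eq:QT}, this proves \eqref{eq:sand}.

\emph{Step 4: optimality.} Assume (I), $\rho_0=0$ and $\rho_1=1$. For $\lambda_0=0$, we have $V_i=\gamma/(1-\lambda^2)$ and $T_i=\gamma/(2q)$, so the lower bound in \eqref{eq:sharp} is attained. Next, take two nodes that give each other weight one, and let $\delta=1-\lambda_0-\lambda\downarrow0$. The eigenvalues of $\Lm$ are $\delta$ and $\delta+2\lambda_0$, and $\Sm=(\lambda\I+\Lm)^{-1}$. Hence
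\[
T_i=\frac{\gamma}{4\delta}+O(1),\qquad V_i=\frac{\gamma}{2\{(\lambda+\delta)^2-\lambda^2\}}+O(1),
\]
and $V_i/T_i\to1/\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The vector $\mu=m\mathbf 1$ solves $\Lm\mu=\alpha_1$, so by Theorem~\ref{th:exist} it suffices to prove the bounds. In the notation above, $T(\I)=\gamma C_i(\beta)/(1-\lambda_1)$ and $V_i\ge T_i\ge\rho_1^2T(\I)$. Moreover, $V_i\le2R=2\rho_0^2Q(\W_1)+2\rho_1^2Q(\I)$ and $Q(\W_1)\le\omega Q(\I)$. For $\W_1=\W_2$, the last inequality follows from $\lambda_0\Sm\W_2=\Sm-\I\le\Sm$. In the other case, it follows from $\|x\W_1\|_2^2\le\|\W_1\|_\infty\|\W_1'\|_\infty\|x\|_2^2$. Now apply \eqref{eq:QT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mom}]
For independent centred variables $U_k$ with summable variances,
\begin{equation}\label{eq:fact}
E\exp\Big(\sum_kU_k\Big)=\prod_kEe^{U_k}\quad\text{in }[1,\infty].
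\end{equation}
Indeed, Fatou's lemma gives ``$\le$''. For ``$\ge$'', split off finitely many terms and note that, by Jensen's inequality, the exponential of the remainder has mean at least one. Formula \eqref{eq:prod} follows from \eqref{eq:sol}, independence over time and \eqref{eq:fact}. Its first expectation is positive, and all others are at least one.

a) Enumerate the $(\Ps_v)_{ij}$ with $(v,j)\ne(0,i)$ as $a_1,a_2,\ldots$, and put $M(a)=Ee^{a\zeta}$ with $\zeta=g(\eps)$. Since $\sum_ka_k^2<\infty$, \eqref{eq:fact} gives
\[
E|Y_t(s_i)|^p=e^{p\mu_i/2}E\big(|\eps|^pe^{pb_i\zeta/2}\big)\prod_kM(pa_k/2).
\]
As $a_k\to0$, each of $a_i^+$ and $a_i^-$ is zero or one of the $a_k$. This proves necessity. The function $\varphi(x)=(e^x-1-x)/x^2=\int_0^1(1-u)e^{ux}du$ is positive and increasing. For $a$ between $0$ and $c\ne0$, it follows that $\varphi(a\zeta)\le\varphi(0)+\varphi(c\zeta)$, and so
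\[
0\le M(a)-1=a^2E\{\zeta^2\varphi(a\zeta)\}\le a^2\Big\{\frac\gamma2+\frac{M(c)-1}{c^2}\Big\}.
\]
Taking $c=pa_i^+/2$ for the positive coefficients and $c=pa_i^-/2$ for the negative ones proves sufficiency.

b) Necessity is immediate from \eqref{eq:prod}. The function $\mathcal K(x)=\ln E\exp(\frac p2xg_0)$ is convex with values in $[0,\infty]$, and $\mathcal K(0)=0$. The matrix $\A$ is non-negative, and $\|\A\|_\infty\le\lambda_1/(1-\lambda_0\|\W_2\|_\infty)<1$. Thus $e_i'\Ps_{v+1}=\sum_j(\A^v)_{ij}\,e_j'\Ps_1$ is a convex combination of zero and the rows of $\Ps_1$. Consequently,
\[
\mathcal K(e_i'\Ps_{v+1})\le\|\A\|_\infty^v\max_j\mathcal K(e_j'\Ps_1),
\]
and the product in \eqref{eq:prod} converges.

c) The product of the returns equals $\exp(\frac12\sum_r\mu_{i_r})$ times finitely many independent factors of the form $\eps^me^{cg(\eps)}$ with $m>0$, times the exponential of an independent series as in \eqref{eq:fact}. Each of these has a positive absolute mean, so all are integrable if the product is. Taking expectations gives the formula. For normal errors, all moments exist by a). The expression for $H_m$ follows by splitting the integral at zero and using $J^{(m)}(x)=(2\pi)^{-1/2}\int_0^\infty y^me^{xy-y^2/2}dy$.
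\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
We drop the index $i$ and write $x_+=\max(x,0)$. With the $a_k$ as above, ordered so that $a_1>0$,
\[
Z=\ln Y_t(s_i)^2=\mu+Z_0+\sum_ka_k\zeta_k,\qquad Z_0=\ln\eps^2+b\,g(\eps),
\]
where the $\zeta_k$ are copies of $g(\eps)$ and all terms are independent. Let $K=\ln M$. For $r>0$,
\[
\Lambda(r)=\ln Ee^{rZ}=r\mu+\ln Ee^{rZ_0}+\Lambda_1(r),\qquad\Lambda_1(r)=\sum_kK(ra_k).
\]
Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and put $\nu=\xi-|\Theta|\in(0,\kappa]$.

\emph{Step 1: a single shock.} The variable $U=g(\eps)+\xi\sqrt{2/\pi}$ has density $\phi_\kappa+\phi_\nu$ on $(0,\infty)$. After tilting by $e^{aU}$, its density is proportional to
\[
\phi_\kappa(y-a\kappa^2)+e^{-a^2(\kappa^2-\nu^2)/2}\phi_\nu(y-a\nu^2),\qquad y>0 .
\]
As $a\to\infty$, the second term either coincides with the first or has exponentially small weight. Hence the tilted density of $U-a\kappa^2$ converges uniformly to $\phi_\kappa$, and its first two moments converge too. In particular, $K'(a)=a\kappa^2+O(1)$ and $K''(a)\to\kappa^2$.

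As $a\to-\infty$, the tilted second moment of $U$ is $O(a^{-2})$, because the density of $U$ is bounded and has a positive limit at $0+$. Thus $K'(a)=O(1)$ and $K''(a)\to0$.

It follows that $K''$ is bounded and that $|K(a)-\kappa^2a_+^2/2|\le c|a|$ for some $c$. Since $K(0)=K'(0)=0$, we may differentiate $\Lambda_1$ twice term by term, and dominated convergence gives
\[
\Lambda_1''(r)=\sum_ka_k^2K''(ra_k)\to\kappa^2\sum_k(a_k)_+^2,\qquad r\to\infty .
\]

\emph{Step 2: the current error.} With $N(r,c)=\int_0^\infty y^{2r}e^{rcy-y^2/2}dy$,
\[
Ee^{rZ_0}=(2\pi)^{-1/2}e^{-rb\xi\sqrt{2/\pi}}\{N(r,b\kappa)+N(r,b\nu)\}.
\]
As $r\to\infty$,
\[
N(r,c)\sim\begin{cases}\sqrt{2\pi}\,e^{2/c^2}(rc)^{2r}e^{r^2c^2/2},&c>0,\\ 2^{r-1/2}\,\Gamma(r+1/2),&c=0,\\ e^{-2/c^2}\,\Gamma(2r+1)(r|c|)^{-2r-1},&c<0.\end{cases}
\]
For $c>0$, substitute $y=rc+w$ and use dominated convergence with $(1+w/(rc))^{2r}\le e^{2w/c}$. For $c=0$, the formula is exact. For $c<0$, the integral equals $\Gamma(2r+1)(r|c|)^{-2r-1}Ee^{-X^2/2}$, where $X$ is gamma distributed with shape $2r+1$ and rate $r|c|$, and $X\to2/|c|$ in probability.

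The terms $N(r,b\kappa)$ and $N(r,b\nu)$ are either equal, or one is negligible relative to the other. By Stirling's formula, $\ln Ee^{rZ_0}=\ell(r)+o(1)$, where
\[
\ell(r)=\tfrac12\kappa^2b_+^2r^2+\theta\,r\ln r+c_1r+c_2\ln r+c_3,\qquad\theta=1+\sgn b,
\]
with constants $c_1,c_2,c_3$. Thus $\Lambda=\tilde\Lambda+o(1)$, where $\tilde\Lambda(r)=r\mu+\ell(r)+\Lambda_1(r)$ satisfies $\tilde\Lambda''(r)\to\tau^2>0$.

\emph{Step 3: a local limit theorem.} For large $z=2\ln x$, let $r$ be the largest solution of $\tilde\Lambda'(r)=z$. Then $r\sim z/\tau^2$, and for every fixed real $w$,
\begin{equation}\label{eq:loc}
\Lambda(r+w)-\Lambda(r)-wz\to\tau^2w^2/2 .
\end{equation}
Under the measure $dP_r=e^{rZ-\Lambda(r)}dP$, the variables $Z'=a_1\{\zeta_1-K'(ra_1)\}$ and $Z''=Z-z-Z'$ are independent. By Step 1, the density of $Z'$ converges uniformly to $\phi_{a_1\kappa}$, and its cumulant generating function converges to $a_1^2\kappa^2w^2/2$. By \eqref{eq:loc}, the cumulant generating function of $Z''$ converges to $(\tau^2-a_1^2\kappa^2)w^2/2$. Hence $Z''$ converges weakly to the corresponding, possibly degenerate, normal law.

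By convolution, the density $f_r$ of $Z-z$ under $P_r$ is bounded uniformly for large $r$, and $f_r(y/r)\to\phi_\tau(0)$ for every $y$. Therefore
\[
P(Z>z)=\frac{e^{\Lambda(r)-rz}}{r}\int_0^\infty e^{-y}f_r(y/r)\,dy\sim\frac{\tau}{z\sqrt{2\pi}}\,e^{\Lambda(r)-rz}.
\]
The left-hand side of \eqref{eq:loc} is convex in $w>-r$. It therefore converges locally uniformly, its minimum is eventually attained in $[-1,1]$, and the minimum value tends to zero. With $p=2(r+w)$, this means that $e^{\Lambda(r)-rz}\sim\inf_{p>0}x^{-p}E|Y_t(s_i)|^p$, which proves \eqref{eq:tail}. Since $\Lambda(r)\sim\tau^2r^2/2$, we also get $\ln P(Z>z)\sim-z^2/(2\tau^2)$.

\emph{Step 4: summable coefficients.} If $\sum_k|a_k|<\infty$, Steps 1 and 2 give $\Lambda(u)=\tau^2u^2/2+\theta u\ln u+O(u)$. The interval $[z/(2\tau^2),2z/\tau^2]$ eventually contains the minimiser of $\Lambda(u)-uz$, and uniformly on it,
\[
\Lambda(u)-uz=\tau^2u^2/2-u(z-\theta\ln z)+O(z).
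\]
The minimum is therefore $-(z-\theta\ln z)^2/(2\tau^2)+O(z)$, which yields \eqref{eq:logtail}.

Finally, on a finite network, \eqref{eq:cond} and (I) imply $\Ps_v\to0$. Then $\A^v\to0$ on the $\A$-invariant space spanned by the columns of $\Ps_1,\Ps_2,\ldots$. The restriction of $\A$ to this space has spectral radius below one, so $\Ps_v$ decays geometrically.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
a) On $n$ nodes, $1/n\le P(X_u=X_u^*)\le1$. Insert this into \eqref{eq:C}.

b) The matrix $\mathbf E_u=e^{-u(\I-\beta\W_2)}$ satisfies $d_i(\mathbf E_u)_{ij}=d_j(\mathbf E_u)_{ji}$. Hence $(\mathbf E_{2u})_{ii}=\sum_j(\mathbf E_u)_{ij}^2\,d_i/d_j$, which is within a factor $\Delta$ of $\|e_i'\mathbf E_u\|_2^2$. Termwise integration gives $\int_0^\infty(\mathbf E_{2u})_{ii}\,du=G_i(\beta)/2$.

c) The probability vector $e_i'\W_2^m$ has at most $k^m$ non-zero entries, so its squared Euclidean norm is at least $k^{-m}$. Expanding $C_i(\beta)$ as in \eqref{eq:T} and keeping only the diagonal terms gives
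\[
C_i(\beta)\ge\frac12\sum_{m\ge0}\binom{2m}{m}\Big(\frac{\beta^2}{4k}\Big)^m .
\]
The series equals $(1-\beta^2/k)^{-1/2}$ for $\beta^2<k$ and diverges otherwise. On the directed tree, the vectors $e_i'\W_2^m$ are uniform on disjoint sets of size $k^m$, so equality holds.
\end{proof}

\end{document}
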